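\documentclass[onecolumn,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Characterization of the Two-Person Extensive Forms without Absentmindedness That Always Have a Nash Equilibrium in Behavioral Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the theorems of Nash and Kuhn, every finite extensive-form game with perfect recall has a Nash equilibrium in behavioral strategies (NashEBS). Existence can fail under imperfect recall, but perfect recall is far from necessary. This paper determines exactly which finite two-person extensive forms without absentmindedness, with or without chance moves, have a NashEBS for all payoffs. Two conditions on each player are necessary and sufficient. The first, stage recall, concerns pairs of nodes in an information set. The second is a belief-preserving form of Kuhn's theorem: every mixed strategy is equivalent to a lottery over behavioral strategies that preserve the opponent's self-independent beliefs and the player's own behavior where she is unsure of the opponent's moves. Whenever a condition fails, some zero-sum game on the form has no NashEBS. For forms without chance moves, forms with A-loss recall, and alternating forms in which players count their own moves, the characterization reduces to a path problem in a graph and can be checked in polynomial time.
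\end{abstract}

\section{Introduction}

A behavioral strategy randomizes independently at each information set. It is the natural notion of strategy for a player with limited memory, for a team that cannot correlate its actions, and for an abstraction of a large game. Under perfect recall, Kuhn~\cite{Kuhn} showed that every mixed strategy is equivalent to a behavioral one, so Nash's theorem~\cite{Nash} yields a Nash equilibrium in behavioral strategies (NashEBS). Cao and Dang~\cite{CD} observed that best responses in behavioral strategies need not form convex sets. They characterized NashEBS by local linear conditions in order to obtain existence directly from the game tree. Their conditions use self-independent beliefs, which depend only on the moves of chance and of the other players. Their analysis still assumes perfect recall, and it invites the question of how much recall the existence of a NashEBS requires.

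Some assumption is needed: Wichardt~\cite{Wichardt} gave a two-person zero-sum game with no NashEBS. Perfect recall is necessary for Kuhn's equivalence~\cite{Kuhn,HDC}, but not for existence, as any one-person game shows. For equilibria in \emph{pure} strategies, the forms that guarantee existence were characterized by Dalkey~\cite{Dalkey}; see also Birch~\cite{Birch}. For behavioral strategies, Milch and Koller~\cite{MK} gave a sufficient condition for influence diagrams. Other results concern a game with given payoffs. \v{C}erm\'ak et al.~\cite{CBP} related existence under A-loss recall to the equilibria of a perfect-recall refinement of the game. Tewolde et al.~\cite{Tewolde} showed that an approximate version of the existence problem is $\Sigma_2^p$-complete, even for two-person zero-sum games without absentmindedness. We know of no published condition on the form that is both necessary and sufficient.

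This paper gives such a condition for all finite two-person forms without absentmindedness (Theorem~\ref{main}). The guiding idea is that a player can be compelled to randomize for only two reasons. She may have to hold the opponent's self-independent beliefs at certain values, or she may have to hedge against a move of his that she has not seen. Each reason fixes the ratio of two realization probabilities. Subject to a local condition that we call stage recall, a NashEBS always exists if and only if every mixed strategy is a lottery over behavioral strategies with the same ratios. The criterion involves neither payoffs nor chance probabilities, and it can be checked for each player separately. For three broad classes of forms, including all those without chance moves, we turn it into a polynomial-time test (Theorem~\ref{paths} and Corollary~\ref{poly}). We do not obtain a polynomial-time test for all forms.

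Several tools come from earlier work. We use realization plans~\cite{KM,vS} and the span of the leaf monomials, as in Gimbert et al.~\cite{GPS}. The sufficiency proof counts equations and unknowns at generic payoffs, in the tradition of Harsanyi~\cite{Harsanyi} and Kreps and Wilson~\cite{KW}. Related dimension questions arise for amoebas of linear spaces~\cite{Draisma}. The necessity proof builds a zero-sum game with a prescribed optimal strategy, as Bohnenblust et al.~\cite{BKS} did for matrices, but within the payoffs that a given tree allows. That zero-sum games decide the question parallels Gurvich's theorem~\cite{Gurvich} for pure strategies.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states and proves the characterization. Section~\ref{sec:paths} derives the graph criterion, Section~\ref{sec:examples} gives three examples, and Section~\ref{sec:end} concludes.

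\section{Extensive Forms and Nash Equilibrium in Behavioral Strategies}\label{sec:prelim}

Throughout, a \emph{form} $\Gamma$ is a finite two-person extensive-form game without its payoffs, in which no play meets an information set twice. This is Kuhn's original convention, and it excludes absentmindedness. Each information set has at least two actions, and all chance probabilities are positive. Actions at different information sets are regarded as different. Player~1 is ``she'' and player~2 is ``he''. Table~\ref{tab} lists the notation.

\begin{table}[ht]
\centering\small
\caption{Notation}\label{tab}
\begin{tabular}{l|l}
\hline
Notation & Terminology\\ \hline
$H$, $Z$ & Sets of nodes (histories) and of terminal nodes\\
$A(h)$, $A(I)$ & Actions at a node $h$ and at an information set $I$\\
$f_c(h)$ & Product of the chance probabilities on the way to $h$\\
$\sigma(h)$, $\tau(h)$ & Records at $h$: the sets of actions of players 1 and 2 on the way to $h$\\
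$\sigma a$ & The record $\sigma\cup\{a\}$\\
$P$, $Q$ & Polytopes of plans of players 1 and 2\\
$F(x)$ & Smallest face of $P$ that contains the plan $x$\\
$T(x)$ & Linear space spanned by the differences of points of $F(x)$\\
$u^i:Z\to\mathbb R$ & Payoff function of player $i$\\ \hline
\end{tabular}
\end{table}

A set of actions is \emph{consistent} if it contains at most one action of each information set. Two sets are \emph{compatible} if their union is consistent. A pure strategy $s$ of player~1 is a maximal consistent set of her actions. Its \emph{plan} is the vector, indexed by her records, with entry $1$ at $\sigma$ if $\sigma\subseteq s$ and $0$ otherwise. The polytope $P$ is the convex hull of these vectors, and $Q$ is defined in the same way.

A plan $x\in P$ is \emph{behavioral} if $x(\sigma)=\prod_{a\in\sigma}\beta(a)$ for some behavioral strategy $\beta$. This holds if and only if
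\begin{equation}\label{quad}
x(\sigma(h)a)\,x(\sigma(h'))-x(\sigma(h')a)\,x(\sigma(h))=0
\end{equation}
for all nodes $h,h'$ in a common information set of hers and all $a\in A(h)$.

The expected payoff of player $i$ is
\[
U^i(x,y)=\sum_{z\in Z}f_c(z)u^i(z)\,x(\sigma(z))\,y(\tau(z)).
\]
Let $V$ be the linear space of all such functions on $P\times Q$. It contains $(x,y)\mapsto x(\sigma(h))y(\tau(h))$ for every node $h$, because the probability of reaching $h$ is the sum of the probabilities of the terminal nodes after $h$.

\begin{definition}[\bf NashEBS and Solvability]
A behavioral strategy profile is a NashEBS if neither player gains by switching to another behavioral strategy. A form is \emph{solvable} if it has a NashEBS for all payoff functions $u^1,u^2$.
\end{definition}

Pure strategies are behavioral. Hence a behavioral profile is a NashEBS exactly when its plans form an equilibrium of the bilinear game $(U^1,U^2)$ on $P\times Q$. That game always has an equilibrium~\cite{Nash}. The question is whether it has one that satisfies Eq.~(\ref{quad}) for both players.

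A record $\sigma$ is \emph{live} for $x$ if $x(\sigma)>0$, and a node $h$ is live if $\sigma(h)$ is. A record contained in a live record is live. A vector $x'$ in the span of $F(x)$ vanishes on the records that are not live. We regard $x'/x$ as a function on live records and live nodes.

\section{A Characterization of Solvable Forms}\label{sec:main}

All notions are stated for player~1 and apply to player~2 with the roles exchanged. For a record $\tau$ of player~2, \emph{stage} $\tau$ is the set of nodes $h$ with $\tau(h)=\tau$. A play passes through distinct stages and changes stage exactly when player~2 moves.

\begin{definition}[\bf Stage Recall]\label{def:R}
Player~1 has stage recall if the following holds whenever $h,h'$ lie in one of her information sets and $\sigma(h),\sigma(h')$ are compatible. If she takes an action at a node $g$ on the way to $h$, and this action is not in $\sigma(h')$, then $\tau(g)=\tau(h')$.
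\end{definition}

Stage recall places no restriction on nodes with incompatible records. For nodes $h,h'$ as in the definition, it implies
\begin{equation}\label{nest}
\sigma(h)\not\subseteq\sigma(h')\quad\Longrightarrow\quad\tau(h')\subseteq\tau(h).
\end{equation}
In particular, if $\tau(h)\ne\tau(h')$, then one of $\sigma(h),\sigma(h')$ contains the other.

\begin{definition}[\bf Links]
A link of player~1 is a pair of distinct records of one of the following types. The nodes $h,h'$ are its \emph{witnesses}.

\noindent{\bf Type A.} $\{\sigma(h),\sigma(h')\}$, where $h,h'$ lie in one information set of player~2 and $\tau(h),\tau(h')$ are compatible.

\noindent{\bf Type B.} $\{\sigma(h),\sigma(h)a\}$, where $h,h'$ lie in one information set of player~1, $\sigma(h')\subseteq\sigma(h)$, $\tau(h)\neq\tau(h')$, and $a\in A(h)$.

\noindent A vector $x'$ \emph{agrees} with $x$ on a link $\{\sigma,\sigma'\}$ if $x'(\sigma)x(\sigma')=x'(\sigma')x(\sigma)$.
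\end{definition}

The self-independent belief~\cite{CD} of player~2 at a node $h$ is proportional to $f_c(h)x(\sigma(h))$. Agreement on links of Type~A thus preserves his relative beliefs between nodes that his own strategy can leave possible together. Agreement on links of Type~B preserves her behavior where she is unsure of his moves.

\begin{definition}[\bf Belief-Preserving Kuhn Property]\label{def:K}
Player~1 has the belief-preserving Kuhn property if every $x\in P$ is a convex combination of behavioral plans, each of which agrees with $x$ on all links.
\end{definition}

\begin{theorem}\label{main}
For a finite two-person form without absentmindedness, the following statements are equivalent.

\noindent(a) The form has a NashEBS for all payoffs.

\noindent(b) The form has a NashEBS for all zero-sum payoffs.

\noindent(c) Both players have stage recall and the belief-preserving Kuhn property.
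\end{theorem}

Under perfect recall every plan is behavioral. When there are no links, one can decompose a plan into pure plans. These two extremes correspond to the settings of Kuhn and of Dalkey.

Clearly (a) implies (b). We prove that (c) implies (a) in Section~\ref{sec:suff}, and that (b) implies (c) in Section~\ref{sec:nec}.

\subsection{Rigid Plans and Stages}

A link is \emph{live} if both its members are. A \emph{direction} at $x$ is a nonzero $\delta\in T(x)$ that agrees with $x$ on all links. Equivalently, $\delta/x$ takes equal values on the two members of each live link. A plan with no direction is \emph{rigid}. For a set $\Lambda$ of links, let $P_\Lambda(x)$ be the polytope of plans in $F(x)$ that agree with $x$ on $\Lambda$.

\begin{lemma}\label{rigid}
Every vertex of $P_\Lambda(x)$ is rigid. Player~1 has the belief-preserving Kuhn property if and only if all her rigid plans are behavioral.
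\end{lemma}

\begin{proof}
Let $\delta$ be a direction at $x'\in P_\Lambda(x)$. Consider a link of $\Lambda$ that is live for $x$. On its two members, either $x'$ is a positive multiple of $x$, or $x'$ and $\delta$ both vanish. Thus $\delta$ agrees with $x$ on $\Lambda$. Hence $x'\pm\varepsilon\delta\in P_\Lambda(x)$ for small $\varepsilon$, and $x'$ is not a vertex.

Now let $\Lambda$ consist of all links. Every $x$ is a convex combination of the vertices of $P_\Lambda(x)$, and $P_\Lambda(x)=\{x\}$ when $x$ is rigid. This gives the second statement.
\end{proof}

An information set of player~2 is an \emph{exit set} of $\tau$ if it has a node in stage $\tau$. It is an \emph{entry set} of $\tau$ if a move from one of its nodes leads into stage $\tau$. An \emph{anchor} of $\tau$ is a node $g$ of an entry set with $\tau(g)\subseteq\tau$. A \emph{$\tau$-link} is a link of one of two kinds:
\begin{itemize}
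\item Type~A, with witnesses in an entry or exit set of $\tau$ and with $\tau(h),\tau(h')\subseteq\tau$;
\item Type~B, with a witness in stage $\tau$.
\end{itemize}
Chains of links below may be empty.

\begin{lemma}\label{struct}
Suppose that both players have stage recall.

\noindent(i) If $g_1,g_2$ are anchors of $\tau$, then $\sigma(g_1)$ and $\sigma(g_2)$ are connected by a chain of $\tau$-links that are witnessed by anchors. Any intermediate record of the chain is contained in both.

\noindent(ii) Let $h,h'$ lie in one information set of player~2, with $\tau(h')\subsetneq\tau(h)$. Let an action $e\in\tau(h)\setminus\tau(h')$ be taken at $g$. For every node $g_1$ of player~2 from $g$ to $h$ inclusive, the information set of $g_1$ has a node $g_1'$ with $\tau(g_1')\subseteq\tau(g_1)$ and $\sigma(g_1')=\sigma(h')=\sigma(g)$. In particular, $\sigma(h')$ is the record of an anchor of $\tau(h)$.

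\noindent(iii) Let $h,h'$ witness a link of Type~B. Let $g_1$ be a node of player~1 before $h$ with $\tau(g_1)\not\subseteq\tau(h')$. Then $g_1$ and some node $g_1'$ before $h'$ witness the links $\{\sigma(g_1),\sigma(g_1)a\}$, $a\in A(g_1)$.
\end{lemma}

\begin{proof}
(i) This is clear if the anchors lie in one information set. Otherwise let $g_j\in J_j$, and let $a_j$ be the action of $\tau$ at $J_j$. Some play enters stage $\tau$ from a node $h_1\in J_1$, and it passes earlier through a node $k_2\in J_2$. Likewise, a play entering from $J_2$ passes earlier through a node $k_1\in J_1$. These nodes are anchors.

Since $a_2\notin\tau(k_1)$, stage recall for $h_1,k_1$ gives $\sigma(k_2)=\sigma(k_1)=:\sigma_*$. If $a_2\notin\tau(g_1)$, stage recall for $h_1,g_1$ gives $\sigma(g_1)=\sigma_*$. If $a_2\in\tau(g_1)$, stage recall for $g_1,k_1$ shows that $\sigma_*$ is the record of a node before $g_1$. So $\sigma_*\subseteq\sigma(g_1)$, and by symmetry $\sigma_*\subseteq\sigma(g_2)$. The pairs $g_1,k_1$ and $k_2,g_2$ give the chain.

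(ii) Stage recall gives $\sigma(g)=\sigma(h')$. If $g_1=h$, take $g_1'=h'$. If $\sigma(g_1)=\sigma(g)$, take $g_1'=g_1$. Otherwise, by stage recall, the action taken at $g_1$ is also taken at a node $g_1'$ before $h'$. As $e\in\tau(g_1)\setminus\tau(g_1')$, stage recall gives $\sigma(g_1')=\sigma(g)\subsetneq\sigma(g_1)$. Then (\ref{nest}) for player~2 gives $\tau(g_1')\subseteq\tau(g_1)$. For the last statement, let $g_1$ be his last node before $h$.

(iii) By stage recall, the action taken at $g_1$ is also taken at a node $g_1'$ before $h'$. Since $\tau(g_1)\not\subseteq\tau(g_1')$, implication (\ref{nest}) gives $\sigma(g_1')\subseteq\sigma(g_1)$.
\end{proof}

The next lemma is a version of Dalkey's inflation argument~\cite{Dalkey}.

\begin{lemma}\label{assign}
Assign a distribution over $A(h)$ to each node $h$ of player~1. For any node $h$, let $p(h)$ be the product of the probabilities of her moves on the way to $h$. Suppose that two nodes of one information set receive the same distribution whenever their records are compatible and $p$ is positive at both. Then some $x\in P$ satisfies $x(\sigma(h))=p(h)$ for all $h$.
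\end{lemma}

\begin{proof}
For each information set and each distribution used in it, draw one action independently. Call a node \emph{followed} if all her moves on the way to it are the drawn ones. This has probability $p(h)$, since no play meets an information set twice.

Two followed nodes have compatible records. Otherwise, the earliest conflict on the way to the first node occurs at two followed nodes with compatible records, where the same action was drawn. So the records of the followed nodes lie in a common pure strategy $s$. Moreover, $\sigma(h)\subseteq s$ exactly when $h$ is followed. Let $x$ be the expected plan of $s$.
\end{proof}

A direction $\delta$ at $x$ is \emph{local at $\tau$} if, along every play, $\delta/x$ changes only at moves of player~1 in stage $\tau$. The following lemma is used in both halves of the proof.

\begin{lemma}\label{stage}
Suppose that both players have stage recall and that $x$ has no local direction. For each $\tau$, let $x=\sum_i\theta_{\tau i}x^{\tau i}$ be a convex combination, with positive weights, of behavioral plans that agree with $x$ on all $\tau$-links. Then $x^{\tau i}/x$ is constant on the live nodes of stage $\tau$.
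\end{lemma}

\begin{proof}
Consider only stages with a live node. By Lemma~\ref{struct}(i), $x^{\tau i}/x$ has a single value $c_{\tau i}$ at the live nodes where plays enter stage $\tau$. We have $\sum_i\theta_{\tau i}c_{\tau i}=1$. Independently for each $\tau$, draw an index $i$ with probability $\theta_{\tau i}c_{\tau i}$. At her nodes in stage $\tau$, use a behavioral strategy that generates $x^{\tau i}$.

Fix the draws, and define $p$ as in Lemma~\ref{assign}. By induction along a play, if $p(h)>0$, then $h$ is live and the plan drawn for $\tau(h)$ is positive at $\sigma(h)$.

Let $h,h'$ be as in the hypothesis of Lemma~\ref{assign}. If they lie in one stage, they receive the same distribution. Otherwise we may assume $\sigma(h')\subseteq\sigma(h)$ by (\ref{nest}). Each action of $\sigma(h)\setminus\sigma(h')$ is taken in stage $\tau(h')$, so the plan drawn for $\tau(h')$ is also positive at $\sigma(h)$. The links $\{\sigma(h),\sigma(h)a\}$ are both $\tau(h)$-links and $\tau(h')$-links. Hence both drawn strategies play $a$ with probability $x(\sigma(h)a)/x(\sigma(h))$. By Lemma~\ref{assign}, every outcome of the draws defines a plan.

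Suppose that the path to a live node runs through stage $\tau$ from $g$ to $g'$. The expected product of her probabilities on this segment is
\[
\sum_{i:\,c_{\tau i}>0}\theta_{\tau i}c_{\tau i}\frac{x^{\tau i}(\sigma(g'))}{x^{\tau i}(\sigma(g))}=\frac{x(\sigma(g'))}{x(\sigma(g))}.
\]
So the expected plan is $x$. Now condition on the draw $i$ for one stage $\tau$, and write $\psi=x^{\tau i}/x$ and $c=c_{\tau i}>0$. The conditional expectation is a plan $\hat x\in F(x)$. Put $r=\hat x/x$. If the path to a live node $h$ meets stage $\tau$, then $r(h)=\psi(g')/c$, where $g'$ is its last node in that stage. Otherwise $r(h)=1$.

We claim that $\hat x$ agrees with $x$ on all links. For Type~B, the value of $r$ can change at $h$ only if $h$ is in stage $\tau$, and then the link is a $\tau$-link. For Type~A, let $h,h'$ be live witnesses. By (\ref{nest}) for player~2 we may assume $\tau(h')\subseteq\tau(h)$. We use induction on $|\tau(h)|$.

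\noindent{\bf Case (1).} $\tau(h')=\tau(h)$. If this record is $\tau$, the link is a $\tau$-link. Otherwise $r$ does not change within this stage. If $\tau(h)=\emptyset$, then $r(h)=r(h')=1$. If not, $r(h)$ and $r(h')$ are the values of $r$ at two live anchors of $\tau(h)$. They are equal by Lemma~\ref{struct}(i) and the induction hypothesis.

\noindent{\bf Case (2).} $\tau(h')\subsetneq\tau(h)$. Take $g$ as in Lemma~\ref{struct}(ii). Then $r(g)=r(h')$, since $\sigma(g)=\sigma(h')$. If the path from $g$ to $h$ does not enter stage $\tau$, then $r(h)=r(g)$. Otherwise it enters from a node $g_1$ of player~2, and its last node $g_2$ in that stage also belongs to player~2. By Lemma~\ref{struct}(ii), each of $\sigma(g_1),\sigma(g_2)$ equals $\sigma(h')$ or is $\tau$-linked to it. Thus $\psi(g_2)=\psi(g_1)=c$, and $r(h)=1=r(g)$.

The claim shows that $\hat x-x$, if nonzero, is a local direction. Hence $r=1$, that is, $\psi=c$ on stage $\tau$. Finally, if $c_{\tau i}=0$, then $x^{\tau i}$ vanishes on the whole stage.
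\end{proof}

\subsection{Sufficiency}\label{sec:suff}

The two lemmas of this subsection hold for every form. Let $\delta$ be a direction at $x$ that is local at $\tau$, and put $\varphi=\delta/x$. Let $Z_v$ be the set of live terminal nodes at which $\varphi=v$. Since $\varphi=0$ at the root, we have $\tau\subseteq\tau(z)$ whenever $z\in Z_v$ and $v\ne0$.

\begin{lemma}\label{splice}
For each value $v$ of $\varphi$, let $t_v\supseteq\tau$ be a pure strategy of player~2. Then there is a pure strategy $t\supseteq\tau$ such that, for all $v$ and all $z\in Z_v$, $\tau(z)\subseteq t$ if and only if $\tau(z)\subseteq t_v$.
\end{lemma}

\begin{proof}
Call an information set of player~2 \emph{free} if $\tau$ contains none of its actions. After a move at a free set, a play is never in stage $\tau$, so $\varphi$ stays constant. Call a live node $h$ of a free set \emph{active} if $\tau(h)\subseteq t_{\varphi(h)}$.

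Two active nodes of one information set have the same value of $\varphi$. If not, take a counterexample of least total depth. His records at the two nodes cannot be compatible, because $\delta$ agrees with $x$ on links of Type~A. Both records are compatible with $\tau$, so they conflict at a free set. The two earlier nodes in that set form a shallower counterexample.

Let $t\supseteq\tau$ follow $t_v$ at each free set that has an active node with $\varphi=v$. Along the play to $z\in Z_v$, the strategies $t$ and $t_v$ then choose the same actions up to and including their first departure from that play.
\end{proof}

\begin{lemma}\label{generic}
Suppose that the $2|Z|$ numbers $\hat u^i(z)=f_c(z)u^i(z)$ are algebraically independent over $\mathbb Q$. Then the game on $P\times Q$ has an equilibrium at which neither plan has a local direction.
\end{lemma}

\begin{proof}
Take an equilibrium $(x,y)$ that minimizes $\dim F(x)+\dim F(y)$. Suppose that $\delta$ is a direction at $x$, local at $\tau$. For a pure strategy $t\supseteq\tau$, let $B_v(t)$ be the contribution of $Z_v$ to $U^2(x,t)$.

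\noindent{\bf Case (1).} $y(\tau)=0$. Every plan $x+\lambda\delta\in F(x)$ is a best response to $y$. It gives player~2 the same payoff as $x$ for each $t\not\supseteq\tau$, and $y$ is a mixture of such strategies. Since $1+\lambda v\ge0$, Lemma~\ref{splice} gives
\[
\max_{t\supseteq\tau}U^2(x+\lambda\delta,t)=\sum_v(1+\lambda v)\max_{t\supseteq\tau}B_v(t).
\]
This is affine in $\lambda$. Move $\lambda$ so that it does not increase, until $x+\lambda\delta$ reaches the boundary of $F(x)$. The result is an equilibrium with a smaller face, a contradiction.

\noindent{\bf Case (2).} $y(\tau)>0$. Let $Z^\circ$ be the set of terminal nodes reached with positive probability. We view plans as vectors on $Z^\circ$, and multiply and divide them coordinatewise. Let $X$ and $Y$ be the images of $T(x)$ and $T(y)$ in $\mathbb R^{Z^\circ}$. They are rational subspaces.

We use the following fact. If algebraically independent numbers satisfy $m$ independent linear equations with coefficients in a field $K$, then $K$ has transcendence degree at least $m$. Indeed, $m$ of the numbers can be expressed through $K$ and the others.

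Indifference of player~1 means that
\begin{equation}\label{indiff}
\sum_{z\in Z^\circ}\hat u^1(z)\,\xi(z)\,y(z)=0\qquad\text{for all }\xi\in X.
\end{equation}
Hence $\dim X\le\operatorname{trdeg}\mathbb Q(y)\le\dim Y$. Symmetrically, $\dim Y\le\operatorname{trdeg}\mathbb Q(x)\le\dim X$. Therefore $x$ is a generic point of the rational affine space $x+X$: a rational polynomial that vanishes at $x$ vanishes on this space.

Let $S=\{z\in Z^\circ:\varphi(z)\ne0\}$. Some live node $h$ of stage $\tau$ has $\varphi(h)\ne0$. This node is reached, and $\varphi(h)$ is the conditional expectation of $\varphi(z)$ given $h$. So $S\neq\emptyset$. Define the following objects.
\begin{itemize}
\item $X_S$ is the space of vectors of $X$ supported on $S$.
\item $G_\tau$ is the set of pure strategies $t\supseteq\tau$ with plans in $F(y)$.
\item $d=\sum_{v\ne0}d_v$, where $d_v$ is the affine dimension of the restrictions of these plans to $Z_v\cap Z^\circ$.
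\item $r$ is the transcendence degree of the field generated by the ratios $x(z)/x(z')$, for $z,z'\in S$ with $\varphi(z)=\varphi(z')$.
\end{itemize}
We derive the contradiction
\[
\dim X_S\le d\le r\le\dim X_S-1.
\]

On $S$, the vector $y/y(\tau)$ is a convex combination of plans from $G_\tau$. Its coordinates therefore have transcendence degree at most $d$. Applying Eq.~(\ref{indiff}) to $\xi\in X_S$ gives the first inequality.

Each $t\in G_\tau$ is a best response, so by Lemma~\ref{splice} it maximizes every $B_v$. The equations $B_v(t)=B_v(t')$, for $t,t'\in G_\tau$ and $v\ne0$, include $d$ independent linear equations in $\hat u^2$. After scaling, their coefficients lie in the field of ratios. This gives the second inequality.

For the third, let $C$ be the space of functions that vanish off $S$ and are constant on each level set of $\varphi$. Put $M=X_S/x+C$. For $x'\in x+X$, the space
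\[
K(x')=\{\psi\in C:x'\psi\in X\}
\]
is the kernel of a matrix whose entries are rational linear functions of $x'$. The rank of this matrix is maximal at the generic point $x$, so the kernel varies smoothly near $x$. Also $\varphi\in K(x)$.

For $\xi\in X$, choose a smooth curve $\psi_\lambda\in K(x+\lambda\xi)$ with $\psi_0=\varphi$. Differentiating at $\lambda=0$ gives $\xi\varphi+x\dot\psi_0\in X_S$. Thus $\varphi\cdot(X/x)\subseteq M$. Since $\varphi C\subseteq C$, it follows that $\varphi M\subseteq M$. So $\varphi^n\cdot(X/x)\subseteq M$ for all $n\ge1$. The indicator $1_S$ is a polynomial in $\varphi$ without constant term, and therefore $1_S\cdot(X/x)\subseteq M$.

As $x$ is generic, $r$ is the rank at $x$ of the differential of the ratios. This is the rank of the map $\xi\mapsto1_S\,\xi/x$ modulo $C$. Consequently,
\[
r\le\dim M-\dim C=\dim X_S-\dim\big((X_S/x)\cap C\big)\le\dim X_S-1,
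\]
because the intersection contains $\varphi\ne0$.

Both cases are impossible. The same argument applies to $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, (c)$\Rightarrow$(a)]
First take payoffs and an equilibrium $(x,y)$ as in Lemma~\ref{generic}. Decompose $x$ into behavioral plans $x^i$ as in Definition~\ref{def:K}. Apply Lemma~\ref{stage} with this decomposition for every $\tau$. Then $x^i/x$ is constant on each stage. It equals $1$ at the root and does not change when player~2 moves. Hence $x^i=x$, and $x$ is behavioral. So is $y$.

The payoffs of Lemma~\ref{generic} are dense. Behavioral profiles form a compact set and the equilibrium inequalities are closed. So a NashEBS exists for all payoffs.
\end{proof}

\subsection{Necessity}\label{sec:nec}

For a consistent set $\rho$ of actions of player~2, let $G_\rho$ be the convex hull of the plans of the pure strategies $t\supseteq\rho$. Let $y_\rho$ be the plan that follows $\rho$ and randomizes uniformly elsewhere. We first show that a plan singled out by suitable linear tests is uniquely optimal in some game.

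\begin{lemma}\label{force}
Let $x\in P$ and $w\in V$. Suppose that $w(x,\cdot)=0$ on $G_\rho$, that $w(\cdot,y_\rho)=0$ on $F(x)$, and that the map $\delta\mapsto w(\delta,\cdot)|_{G_\rho}$ is injective on $T(x)$. Then $x$ is the only optimal plan of player~1 in some zero-sum game on $\Gamma$. In particular, statement (b) of Theorem~\ref{main} implies that $x$ is behavioral.
\end{lemma}

\begin{proof}
Call $\tau$ \emph{relevant} if stage $\tau$ has a live node $h_\tau$. Let $D$ be the set of relevant records that are incompatible with $\rho$. Put
\[
w_1(x',y')=w(x',y')+\sum_{\tau\in D}\gamma_\tau\,y'(\tau)\,\frac{x'(\sigma(h_\tau))}{x(\sigma(h_\tau))}.
\]
Then $w_1\in V$, and $w_1=w$ on $P\times G_\rho$.

A pure strategy that contains no record of $D$ contains the same relevant records after it is overwritten by $\rho$. Hence $w_1(x,\cdot)\ge0$ on $Q$ when the $\gamma_\tau$ are large. Lower each $\gamma_\tau$ in turn as far as this inequality allows. The zero set $G$ of $w_1(x,\cdot)$ is then a face that contains $G_\rho$. A point $\bar y$ in its relative interior has $\bar y(\tau)>0$ for all relevant $\tau$. Put $y=(1-\eta)y_\rho+\eta\bar y$, where $0<\eta<1$.

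For a live node $h$ of player~1 and $a\in A(h)$, define
\[
\ell_{h,a}(x')=x'(\sigma(h)a)-\frac{x(\sigma(h)a)}{x(\sigma(h))}\,x'(\sigma(h)).
\]
If $\sigma$ is live, then $x'(\sigma)-x(\sigma)$ is a linear combination of these functions, by telescoping along a play. If $\sigma$ is not live, then $0\le x'(\sigma)\le\ell_{h,a}(x')$ for the first move of probability zero on a play to $\sigma$.

Hence, for every linear function $f$ with $f(x)=0$, some combination of the $\ell_{h,a}$ is at most $f$ on $P$ and equal to $f$ on $F(x)$. Multiply each $\ell_{h,a}$ in this combination by $y'(\tau(h))/y(\tau(h))$. We obtain $v_f\in V$ with
\[
v_f(x,\cdot)=0,\qquad v_f(\cdot,y)\le f\text{ on }P,\qquad v_f(\cdot,y)=f\text{ on }F(x).
\]

Take $f=w_1(\cdot,\bar y)$ and $w_2=w_1-\eta v_f$. Then $w_2(x,\cdot)=w_1(x,\cdot)$, and $w_2(\cdot,y)=0$ on $F(x)$. On $P\times G_\rho$, the terms of $v_f$ with $y_\rho(\tau(h))=0$ vanish and the others stay bounded as $\eta\to0$. Fix $\eta$ so small that $w_2$ retains the injectivity of $w$.

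Let $f_0\le0$ be a linear function on $P$ whose zero set is $F(x)$. Put $U^1=-U^2=v_{f_0}+\lambda w_2$. For small $\lambda>0$, the function $U^1(\cdot,y)$ is zero on $F(x)$ and negative elsewhere on $P$. For all but finitely many $\lambda$, $U^1$ also has the injectivity property. Choose $\lambda$ with both properties.

Since $U^1(x,\cdot)\ge0$, the value of the game is $0$. Any optimal plan $x'$ lies in $F(x)$. The function $U^1(x',\cdot)$ is nonnegative and vanishes at $y$, so it vanishes on $G\supseteq G_\rho$. Injectivity gives $x'=x$.
\end{proof}

\begin{lemma}\label{Rnec}
Statement (b) of Theorem~\ref{main} implies that both players have stage recall.
\end{lemma}

\begin{proof}
Let $h,h',g$ violate Definition~\ref{def:R}, and let $c$ be the action taken at $g$. Choose another action $c'\in A(g)$ and distinct actions $b,b'\in A(h)$. Fix her actions at all other information sets in accordance with $\sigma(h)\cup\sigma(h')$.

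The four choices from $\{c,c'\}\times\{b,b'\}$ span a face of $P$. The coordinates $\sigma(g)c$, $\sigma(h')b$ and $\sigma(h)b$ show that it is a tetrahedron. Let $x$ be the midpoint of the edge from $(c,b)$ to $(c',b')$. It plays $b$ with probability $1$ at $h$ and $\frac12$ at $h'$, so it is not behavioral.

On this edge, $\ell_{g,c}$ and $\ell_{h',b}$ are the same nonconstant function. Since $\tau(g)\ne\tau(h')$, the function
\[
w(x',y')=\ell_{g,c}(x')\frac{y'(\tau(g))}{y_\emptyset(\tau(g))}-\ell_{h',b}(x')\frac{y'(\tau(h'))}{y_\emptyset(\tau(h'))}
\]
satisfies the hypotheses of Lemma~\ref{force} with $\rho=\emptyset$. This contradicts (b).
\end{proof}

For the next three lemmas, suppose that both players have stage recall and that player~1 has a rigid plan that is not behavioral. Choose such a plan $x$ for which $F=F(x)$ has the least dimension $k$. Then $k\ge1$.

Each link suggests a test for Lemma~\ref{force}, but player~2 may have too few actions to run all the tests at once. The minimality of $F$ removes this difficulty.

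\begin{lemma}\label{simplex}
The face $F$ is a simplex. Its vertices $s_0,\ldots,s_k$ can be numbered so that a convex combination $\sum_i\mu_is_i$ is behavioral if and only if $\mu_0\mu_k=0$.
\end{lemma}

\begin{proof}
Choose $k$ links whose agreement equations at $x$ are independent on $T(x)$. For $x'$ in the $(k+1)$-dimensional span of $F$, the agreement equations at $x'$ for these links form a $k\times(k+1)$ matrix. This matrix is linear in $x'$ and annihilates $x'$. Its vector of signed maximal minors is therefore parallel to $x'$. So this vector equals $\Delta(x')x'$, for a homogeneous polynomial $\Delta$ of degree $k-1$.

We have $\Delta(x)\ne0$, and every $x'\in F$ with $\Delta(x')\ne0$ is rigid. The polynomial $\Delta$ vanishes identically on at most $k-1$ facets of $F$. On any other facet, rigid plans are dense. By minimality they are behavioral, so all the quadratic forms in Eq.~(\ref{quad}) vanish on that facet. One of these forms is nonzero at $x$, so there are at most two such facets.

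A polytope of dimension $k$ has at least $k+1$ facets, with equality only for a simplex. Thus $F$ is a simplex with exactly two such facets. Let $s_0$ and $s_k$ be the opposite vertices. Each quadratic form is then a multiple of $\mu_0\mu_k$, and one of them is nonzero.
\end{proof}

\begin{lemma}\label{onestage}
There are a record $\tau$ and a plan in the relative interior of $F$ with which no other plan of $F$ agrees on all $\tau$-links.
\end{lemma}

\begin{proof}
Write $P_\tau(x)$ for $P_\Lambda(x)$ when $\Lambda$ is the set of $\tau$-links. We may assume that $P_\tau(x)\ne\{x\}$ for every $\tau$. The vertices of $P_\tau(x)$ are then rigid and lie in proper faces of $F$, so they are behavioral. By Lemma~\ref{stage}, they are proportional to $x$ on stage $\tau$.

Choose a node $g$ of player~1 whose record lies in both $s_0$ and $s_k$ and at which they differ. Put $\tau=\tau(g)$. Let $R$ consist of the live records of stage $\tau$ and the members of live $\tau$-links. We check that each record of $R$ is connected by live $\tau$-links to a record of stage $\tau$.

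For Type~A, a witness outside stage $\tau$ has the record of an anchor, by definition or by Lemma~\ref{struct}(ii). So Lemma~\ref{struct}(i) applies. For Type~B, the only case to check is $\tau(h')=\tau$ and $\sigma(h')\subsetneq\sigma(h)$. Then the path to $h$ passes through stage $\tau$, where she takes an action not in $\sigma(h')$. Her moves after that stage give links by Lemma~\ref{struct}(iii). Their second witnesses lack this action, so they lie in stage $\tau$ by stage recall.

Let $\pi$ denote restriction to $R$, and put $E=\pi(\operatorname{span}F)$. The vertices of $P_\tau(x)$ span all vectors of $\operatorname{span}F$ that agree with $x$ on the $\tau$-links. Hence the only vectors of $E$ that agree with $\pi(x)$ on the live $\tau$-links are its multiples. This is a condition of maximal rank, so it holds on a dense subset of $E$.

The vectors $\pi(s_0)$ and $\pi(s_k)$ are distinct nonzero $0$--$1$ vectors, so they are independent. Extend them to a basis of $E$ by images of vertices, and let $\hat F$ be the face spanned by the vertices used. Then $\pi$ maps $\operatorname{span}\hat F$ isomorphically onto $E$. Thus some $\hat x$ in the relative interior of $\hat F$ has $P_\tau(\hat x)=\{\hat x\}$. This plan is rigid, and by Lemma~\ref{simplex} it is not behavioral. Minimality gives $\hat F=F$.
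\end{proof}

Replace $x$ by the plan of Lemma~\ref{onestage}. Choose $k$ $\tau$-links whose agreement equations $L_1,\ldots,L_k$ at $x$ are independent on $T(x)$. Call two links \emph{joined} if each member $\sigma$ of the first is connected to each member $\sigma'$ of the second by a chain of links whose records are all subsets of $\sigma$ or of $\sigma'$.

\begin{lemma}\label{joined}
No two of the chosen links are joined.
\end{lemma}

\begin{proof}
Suppose that two are joined. The other $k-2$ equations cut out a polygon $\Pi\subseteq F$ with $x$ in its relative interior. Let $x'$ be a boundary point of $\Pi$, and suppose that $\delta$ is a direction at $x'$. As in Lemma~\ref{rigid}, $\delta$ satisfies those $k-2$ equations.

The members of the two joined links that are live for $x'$ are connected by links that are live for $x'$. So there is a constant $c$ with $\delta=cx'$ on all their members. Then $\delta-c(x'-x)$ lies in $T(x)$ and satisfies all $k$ equations. Hence $\delta=c(x'-x)$. This is impossible, because $\delta$ is a nonzero vector parallel to a proper face of $F$ through $x'$.

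Every boundary point of $\Pi$ is therefore rigid, and behavioral by minimality. The quadratic forms in Eq.~(\ref{quad}) vanish on at least three distinct lines in the plane of $\Pi$, so they vanish on that plane. Then $x$ is behavioral, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, (b)$\Rightarrow$(c)]
Stage recall holds by Lemma~\ref{Rnec}. Suppose that player~1 lacks the belief-preserving Kuhn property. Take $x$, $\tau$ and the $k$ chosen links as above. We construct a function $w$ for Lemma~\ref{force}.

Call a $\tau$-link \emph{forward} if $\tau\subseteq\tau(h)\cap\tau(h')$ for its witnesses, and \emph{backward} otherwise. For Type~B we may assume that $\tau(h')=\tau$ in the forward case and $\tau(h)=\tau$ in the backward case. Indeed, if this fails, then (\ref{nest}) gives $\sigma(h)=\sigma(h')$, and the witnesses can be exchanged.

\noindent{\bf Step 1. At most one chosen link is backward.} Each member of a backward link is connected, through its own subsets, to the record of an anchor of $\tau$.
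\begin{itemize}
\item In an entry set, the witnesses are anchors.
\item In an exit set, a witness outside stage $\tau$ has the record of an anchor, by Lemma~\ref{struct}(ii). If the other witness is in stage $\tau$, its record contains this one and is linked to it.
\item For Type~B, apply Lemma~\ref{struct}(iii) to her moves in stage $\tau$ on the way to $h$.
\end{itemize}
By Lemma~\ref{struct}(i), any two backward links are joined. Now use Lemma~\ref{joined}.

\noindent{\bf Step 2. Scopes are disjoint.} The \emph{scope} of a link of Type~A in an exit set $J$ is $\{J\}$. The scope of a forward link of Type~B consists of the information sets of the actions in $\tau(h)\setminus\tau$. Other links have empty scope.

If $J$ is in the scope of a link, then each member of the link is connected, through its own subsets, to $\sigma(g)$ for a node $g\in J$. For Type~A, $g$ is a witness. For Type~B, $g$ is the node of $J$ before $h$, and Lemma~\ref{struct}(iii) gives the chain.

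Suppose that two scopes meet. If one of the links has Type~A, its nodes $g$ have $\tau(g)\subseteq\tau$, and the nodes $g'$ of the other link have $\tau(g')$ compatible with $\tau$. If both have Type~B, take the earliest common set $J$ on the way to the first witness $h$. In either case $\tau(g)$ and $\tau(g')$ are compatible. So $\sigma(g)$ and $\sigma(g')$ are equal or linked, and the two links are joined. Hence the chosen links have disjoint scopes.

\noindent{\bf Step 3. A test for each link.} If there is a chosen backward link of Type~A, in the information set $J$, put $\rho=\tau\setminus A(J)$. Otherwise put $\rho=\emptyset$. For the $j$th link we find $w_j\in V$ that equals a nonzero multiple of $L_j(x')\chi_j(y')$ on $F\times G_\rho$, where $\chi_j(y_\rho)=0$.

For Type~A, fix $a\in A(h)$ and put $\chi_j(y')=y'(\tau(h)a)-y'(\tau(h))/|A(h)|$. On $G_\rho$ this function is unchanged when $h$ is replaced by $h'$. Indeed, either $\tau(h)=\tau(h')$, or both records lie in $\rho$. So both $x'(\sigma(h))\chi_j(y')$ and $x'(\sigma(h'))\chi_j(y')$ are restrictions of functions in $V$, which gives $w_j$.

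For Type~B, put
\[
\chi_j(y')=\frac{y'(\tau(h))}{y_\rho(\tau(h))}-\frac{y'(\tau(h'))}{y_\rho(\tau(h'))}.
\]
The denominators are positive by the choice of $\rho$. The function $L_j$ is a combination of coordinates of records in stage $\tau(h)$. It suffices to show that, on $F$, it is also a combination of coordinates of records in stage $\tau(h')$.

Write $\sigma=\sigma(h)$ and $\sigma'=\sigma(h')$. The claim is clear if every vertex of $F$ that contains $\sigma'$ also contains $\sigma$. Otherwise, let the vertex $s$ contain $\sigma'$ but not $\sigma$, and let $b$ be its action at $h'$.

Call two vertices a \emph{bad pair} if their midpoint is not behavioral. By Lemma~\ref{simplex}, there is exactly one bad pair. Since $L_j\ne0$ on $F$, the vertices containing $\sigma$ use at least two actions at $h$. Any of them that does not use $b$ forms a bad pair with $s$. So exactly one of them, say $s^*$, uses an action $b^*\ne b$. For the same reason, $s$ is the only vertex that contains $\sigma'$ but not $\sigma$. Consequently $L_j$ is a multiple of $\ell_{h,b^*}$ on $F$, and
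\[
x'(\sigma b^*)=x'(\sigma'b^*)\quad\text{on }F.
\]

Let $h_1$ be the last node in stage $\tau(h')$ on the way to $h$. By stage recall, $\sigma=\sigma(h_1)\cup\sigma'$, so $s$ does not contain $\sigma(h_1)$. Suppose that some vertex contains $\sigma(h_1)$ but not $\sigma$. At a later node on the way to $h$, this vertex declines an action of $\sigma'$. The vertex $s$ does not reach that node, but it takes the same action on the way to $h'$. This would be a second bad pair. Hence $x'(\sigma)=x'(\sigma(h_1))$ on $F$. Both $\sigma'b^*$ and $\sigma(h_1)$ are records in stage $\tau(h')$, as required.

\noindent{\bf Step 4. The $\chi_j$ are linearly independent on $G_\rho$.} View them as functions of pure strategies $t\supseteq\rho$. Those of forward links vanish unless $t\supseteq\tau$. If the backward link has Type~B or lies in an entry set, its function is nonzero at some $t\not\supseteq\tau$. It therefore occurs in no linear relation. On the strategies $t\supseteq\tau$, each remaining function is nonconstant and depends only on the actions in its scope. The scopes are disjoint, so these functions are independent.

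Thus $w=\sum_jw_j$ satisfies the hypotheses of Lemma~\ref{force}. Since $x$ is not behavioral, this contradicts (b). The argument for player~2 is symmetric.
\end{proof}

Lemmas~\ref{rigid}, \ref{simplex} and~\ref{onestage} also describe the minimal obstructions.

\begin{corollary}\label{obstruction}
Let both players of a finite two-person form without absentmindedness have stage recall. The form is unsolvable if and only if some player has pure plans $s_0,\ldots,s_k$, with $k\ge1$, such that:

\noindent(i) they are the vertices of a simplex that is a face of the player's polytope;

\noindent(ii) a convex combination $\sum_i\mu_is_i$ is behavioral exactly when $\mu_0\mu_k=0$; and

\noindent(iii) the agreement equations of $k$ links of a single stage determine some relative interior point of this face.
\end{corollary}

\section{A Characterization through Switching Paths}\label{sec:paths}

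Player~1 has \emph{A-loss recall}~\cite{KK,Kline} if her records at any two nodes of one of her information sets are equal or incompatible. This implies stage recall. It also implies that each nonempty record has a unique last action. Otherwise, one of two last actions would be taken at two nodes with distinct compatible records. Her records therefore form a tree.

A \emph{decision} is a pair $(\sigma,I)$, where $\sigma=\sigma(h)$ for some node $h$ in her information set $I$. Its \emph{edges} join $\sigma$ to the children $\sigma a$, $a\in A(I)$. Add the links to this tree as further edges. A simple path in the resulting graph is a \emph{switching path} if it uses at most one edge of each decision. The name comes from the analogous notion for proof nets~\cite{DR}.

\begin{theorem}\label{paths}
Consider a finite two-person form without absentmindedness in which both players have A-loss recall. It is unsolvable if and only if, for one of the players, a switching path joins records $\sigma a$ and $\sigma'a'$, where $(\sigma,I)$ and $(\sigma',I)$ are distinct decisions at one information set and $a\ne a'$ are actions of $I$.
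\end{theorem}

\begin{proof}
By Lemma~\ref{assign}, a plan may use an arbitrary distribution $p_{\sigma,I}$ at each decision. A plan $x$ is thus rigid exactly when the following system on live records has only the zero solution:
\begin{equation}\label{harm}
\begin{array}{ll}
\psi(\emptyset)=0,&\\
\psi(\sigma)=\sum_ap_{\sigma,I}(a)\,\psi(\sigma a)&\text{for each decision $(\sigma,I)$ with $\sigma$ live},\\
\psi(\sigma)=\psi(\sigma')&\text{for each live link }\{\sigma,\sigma'\}.
\end{array}
\end{equation}

($\Rightarrow$) By Theorem~\ref{main} and Lemma~\ref{rigid}, some player has a rigid plan that is not behavioral. Two live decisions at one information set have different distributions, so there are live records $\sigma a$ and $\sigma'a'$ as in the statement.

The equation of a decision in the system~(\ref{harm}) is a convex combination of equations that equate $\psi$ at the two ends of one of its edges. Determinants are linear in each row. We can therefore replace the equation of each decision by the equation of one of its edges and keep full rank. The selected edges and the live links then connect all live records. A path from $\sigma a$ to $\sigma'a'$ in this subgraph is a switching path.

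($\Leftarrow$) Let $R_0$ consist of the records on the path and their ancestors. Enlarge $R_0$ to a set $R$ by repeatedly adding one child for any decision that has its record in the set but no child there. At each decision with record in $R$, select an edge to a child in $R$, taking the edge of the path if there is one.

The selected edges and the links connect $R$. Indeed, from a record of $R_0$ off the path, selected edges descend within $R_0$ to the path. Each added record is attached to its parent. So the system~(\ref{harm}) on $R$ has full rank when all probability is put on the selected edges.

It still has full rank for nearby probabilities that are positive exactly on the children in $R$. Since $a\ne a'$, these probabilities can be chosen with $p_{\sigma,I}\ne p_{\sigma',I}$. The resulting plan is rigid and not behavioral, and Theorem~\ref{main} applies.
\end{proof}

\begin{corollary}\label{poly}
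Solvability of a finite two-person form without absentmindedness can be decided in time polynomial in the size of the tree in each of the following cases.

\noindent(i) Both players have A-loss recall.

\noindent(ii) There are no chance moves.

\noindent(iii) The players move alternately, with chance moves allowed anywhere, and all nodes of an information set follow the same number of its owner's moves.
\end{corollary}

\begin{proof}
(i) Give each decision and each link its own color, and delete any tree edge that is parallel to a link. The edges of a decision share a vertex. So the switching paths are exactly the simple paths with no two consecutive edges of one color. Whether such a path joins two given vertices can be decided in polynomial time by a reduction to matching~\cite{Szeider}. There are polynomially many pairs to test.

In cases (ii) and (iii), stage recall implies A-loss recall, so it suffices to test A-loss recall and then apply (i). To see this, let $h\ne h'$ lie in one information set of player~1 and have compatible records.

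(ii) The paths to $h$ and $h'$ separate at a move of player~2. Neither of $\tau(h),\tau(h')$ contains the other, so (\ref{nest}) gives $\sigma(h)=\sigma(h')$.

(iii) If the two records differ, neither contains the other, and (\ref{nest}) gives $\tau(h)=\tau(h')$. Stage recall then makes her move twice in one stage, which is excluded.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}

In each example player~2 has perfect recall, so only player~1 needs to be examined.

\begin{example}
Player~1 chooses $L$ or $R$, forgets the choice, and chooses $l$ or $r$. Player~2 then moves without observing anything. The records $\{L,l\}$ and $\{R,r\}$ are linked, and this link is a switching path. The form is unsolvable. This is the mechanism of Wichardt's example~\cite{Wichardt}.
\end{example}

\begin{example}
Player~1 chooses $A$ or $B$, and after $A$ she chooses $C$ or $D$. Player~2 chooses $l$ or $r$ at the information set $\{\langle A,C\rangle,\langle B\rangle\}$. Player~1 chooses $a$ or $b$ at the information set $\{\langle A,D\rangle,\langle B,r\rangle\}$. The form has imperfect recall and no proper subgame.

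Her only link joins $\{A,C\}$ and $\{B\}$. A path from $\{A,D,a\}$ to $\{B,b\}$ must use both edges of the choice between $C$ and $D$, or both edges of the choice between $A$ and $B$. The same holds with $a$ and $b$ exchanged. By Theorem~\ref{paths}, a NashEBS exists for all payoffs.

Suppose instead that player~2 moves at $\{\langle A\rangle,\langle B\rangle\}$, and that the choice between $C$ and $D$ follows $\langle A,l\rangle$. Then
\[
\{A,D,a\},\ \{A,D\},\ \{A\},\ \{B\},\ \{B,b\}
\]
is a switching path, and the form is unsolvable.
\end{example}

\begin{example}
Player~1 has two information sets, with actions $\{c_0,c_1\}$ and $\{b_0,b_1\}$. Chance selects one of two branches. In the first, she chooses $c$. After $c_1$ she chooses $b$, and then player~2 moves without seeing $b$. In the second, she chooses $b$. After $b_1$ she chooses $c$, and then player~2 moves at another information set without seeing $c$.

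She has stage recall but not A-loss recall, and $P$ is a tetrahedron. Her two links join $\{c_1,b_1\}$ to $\{c_1,b_0\}$ and to $\{c_0,b_1\}$. The uniform mixture of these three pure strategies is rigid. It plays $b_1$ with probability $\frac12$ in the first branch and $\frac23$ in the second, so it is not behavioral. The form is unsolvable, with $k=2$ in Corollary~\ref{obstruction}.

Now delete the move of player~2 in the second branch. The rigid plans are then the pure plans and the mixtures of $\{c_1,b_0\}$ with $\{c_1,b_1\}$. All are behavioral, so the form becomes solvable, although her memory has not improved.
\end{example}

\section{Conclusions}\label{sec:end}

We have characterized the finite two-person forms without absentmindedness that have a NashEBS for all payoffs. Besides stage recall, existence requires only that each mixed strategy split into behavioral strategies that preserve the opponent's self-independent beliefs and the player's behavior under uncertainty about him. When this splitting fails, the failure is visible on a simplex of pure strategies and in the links of a single stage. For the three classes in Corollary~\ref{poly}, it can be detected in polynomial time.

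Three questions remain open. The first is whether the belief-preserving Kuhn property can be tested in polynomial time for every form. The second concerns absentmindedness, under which behavioral strategies need not be mixtures of pure ones. The third concerns three or more players, where the opponents of a player can no longer be treated as a single adversary, as they are in Lemmas~\ref{splice} and~\ref{force}.

\end{document}
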